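# A Short Proof of the Price of Fair Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair attribution, a buyer selects sellers and divides her budget among them in proportion to their Shapley values, subject to covering the cost of each one. Balkanski and Singer proved that if the utility is submodular and zero on the empty set, and no single cost exceeds the budget, then the buyer can secure a third of the value available without the fairness requirement, and that this ratio is tight. We give a proof of a few lines, which applies to non-monotone utilities as well. It takes a set that maximizes utility minus suitably scaled cost, and returns a minimal subset that reaches the target value. For monotone utilities, the same idea selects a $(3+\epsilon)$-approximate fair solution with polynomially many value queries.

## 1 Introduction

A buyer with a fixed budget wants to purchase goods from agents whose costs are known. If she may pay each agent exactly her cost, she faces a knapsack problem. If payments must be proportional to contributions, some affordable sets become unavailable. For instance, two equally useful goods that cost 2 and 8 fit in a budget of 10, but a fair division offers each seller 5, and the second seller refuses.

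Balkanski and Singer [2] determined how much value can be lost in this way when the utility is submodular. The answer is a factor of three. This paper concerns the reason behind that answer:

*Is there a direct explanation of why fairness costs a factor of three?*

### 1.1 Shapley-fair mechanisms

A Shapley-fair mechanism selects a set $S$ and splits the budget $B$ in proportion to the Shapley values of the agents in $S$. These values sum to the utility $f(S)$, so each agent receives her Shapley value multiplied by $B/f(S)$. The set is *feasible* if every such payment covers the agent's cost.

**Two conditions for feasibility.** A set is certainly feasible if each Shapley value is at least the corresponding cost and $f(S)\le B$. The first condition can be obtained by maximizing utility minus cost. The second can then be obtained by discarding agents, which preserves the first thanks to submodularity. We are free to choose the exchange rate between utility and money, and we choose it so that the unfair optimum is 3 and the budget is 2.

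### 1.2 Main Results

We give a new proof of the main theorem of [2].

**Theorem 1** (Balkanski and Singer). *For every submodular $f:2^N\to\mathbb{R}_{\ge0}$ with $f(\emptyset)=0$, monotone or not, and all costs in $[0,B]$, there is a fair mechanism that is a 3-approximation. For every $\epsilon>0$, no fair mechanism is a $(3-\epsilon)$-approximation, even for additive functions.*

**What is simpler.** The original proof analyzes SIEVE, a mechanism that repeatedly removes the agent with the lowest ratio of marginal contribution to cost. It introduces a second optimization problem and proves it equivalent to the first along the run of the mechanism. It then bounds the value lost by a telescoping sum over the removal order, and combines this bound with the infeasibility of the last rejected set.

Our proof has no removal order, no second problem and no sum over removed agents, and it never examines an infeasible set. It consists of two extremal choices and two applications of submodularity.

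**Consequences.** In the same model, any affordable set can be converted into a feasible set with a third of its value using $O(n)$ value queries, where $n$ is the number of agents. For monotone utilities, a $(3+\epsilon)$-approximate feasible set can be selected from scratch with polynomially many value queries, whereas the efficient mechanism of [2] has ratio $3e/(e-1)$. Both statements concern selecting the agents, not computing their payments.

### 1.3 Paper organization

Section 2 fixes the model. Section 3.1 contains the entire proof of Theorem 1, and Section 3.2 treats computation. Sections 4 and 5 recover the guarantees of [2] for large markets and for other payment rules. Section 6 concludes.

### 1.4 Related work

The model and Theorem 1 are due to Balkanski and Singer [2], whose proof is the only one we know of in the literature. We keep their observation that under submodularity an agent's Shapley value [8] is at least her marginal contribution to the rest of the solution. Our lower bound is a variant of their three-agent instance.

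The technique of choosing a *demand set*, which maximizes utility minus prices, and then shrinking it is not new. Bei, Chen, Gravin and Lu [3] use prices proportional to costs in budget feasible mechanism design. The closest argument to ours is that of Dütting, Ezra, Feldman and Kesselheim [4] for multi-agent contracts. They use the fact that marginal contributions in a demand set are at least the prices, and shrink the set to a target value while keeping these contributions large. Our contribution is to show that this technique applies to fair attribution and, with the right price and target, gives the optimal constant at once. In Section 3.2 we also use pruning of agents whose marginal contribution is below their price, as in [6], and approximate local search, as in [5].

Anagnostides et al. [1] study a related game with private costs and monotone submodular utilities, in which an agent receives the share $(f(S)-f(S\setminus a_i))/f(S)$ of the budget. They show that $f(S)\prod_{a_i\in S}(1-c_i/B)$ is a potential, and that pure equilibria are $\frac{2-\lambda}{1-\lambda}$-approximate when $\lambda=\max_i c_i/B<1$. Randomizing with a rule that selects a single agent gives them a ratio of 3 with no restriction on costs. Their equilibria of positive value are feasible in our sense, so their work offers another route to the upper bound. That route bounds and sums the marginal contributions of the agents left out, and to reach Theorem 1 it must also deal with expensive agents and with non-monotone utilities. Our proof needs none of these steps.

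## 2 Preliminaries

**Setup.** There are agents $N=\{a_1,\dots,a_n\}$, a budget $B$, and known costs $c_i\in[0,B]$. We write $c(S)=\sum_{a_i\in S}c_i$, and abbreviate $\{a_i\}$ to $a_i$. The utility $f:2^N\to\mathbb{R}_{\ge0}$ satisfies $f(\emptyset)=0$. This normalization is implicit in [2], where it is needed for the Shapley values to sum to $f(S)$.

**Submodularity.** Let $f_T(a_i)=f(T\cup a_i)-f(T)$. Throughout, $f$ is *submodular*, meaning that $f_T(a_i)\ge f_U(a_i)$ whenever $T\subseteq U\subseteq N\setminus a_i$. We assume monotonicity only where we say so.

**Shapley fairness.** The Shapley value of $a_i\in S$ is
$$\phi_i(S)=\mathbb{E}\,[f_T(a_i)],$$
where $T\subseteq S\setminus a_i$ is the set of agents preceding $a_i$ in a uniformly random ordering of $S$. When $f(S)>0$, her payment is
$$p_i=\frac{B}{f(S)}\,\phi_i(S),$$
and $S$ is *feasible* if $p_i\ge c_i$ for all $a_i\in S$. An agent who is selected alone receives $B$, so every singleton of positive value is feasible. The empty set is also regarded as feasible. A *fair mechanism* outputs a feasible set and makes these payments.

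**Approximation.** Let $S^*$ maximize $f$ subject to $c(S^*)\le B$. A fair mechanism is an *$\alpha$-approximation* if its output $S$ always satisfies $\alpha f(S)\ge f(S^*)$. If $f(S^*)=0$ we may select nobody, and if $B=0$ we may select $S^*$. We therefore assume that both quantities are positive.

**Units.** Feasibility and approximation ratios do not change when $f$ is multiplied by a positive constant, or when $B$ and all costs are multiplied by a common positive constant. Hence we may give $f(S^*)$ and $B$ any positive values we like.

## 3 Fair optimization

### 3.1 The main result: a minimal subset of a demand set

**Trim.** The mechanism is the following.

> **ALGORITHM 1: TRIM**
>
> Choose units in which $f(S^*)=3$ and $B=2$.
>
> Let $D\subseteq N$ maximize $f(D)-c(D)$.
>
> Return an inclusion-minimal $S\subseteq D$ with $f(S)\ge1$.

**Theorem 2.** *TRIM returns a feasible set, and is therefore a fair 3-approximation.*

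*Proof.* The set $S$ exists because
$$f(D)\ \ge\ f(D)-c(D)\ \ge\ f(S^*)-c(S^*)\ \ge\ 3-2=1 .$$
It is nonempty, and if it is a singleton it is feasible. Otherwise, take any $a_i\in S$. Both $S\setminus a_i$ and $\{a_i\}$ are proper subsets of $S$, so submodularity and minimality give
$$f(S)\ \le\ f(S\setminus a_i)+f(a_i)\ <\ 1+1=B .$$

Removing $a_i$ from $D$ cannot increase $f-c$, that is,
$$f_{D\setminus a_i}(a_i)\ \ge\ c_i. \tag{1}$$
By submodularity, $f_T(a_i)\ge c_i$ for every $T\subseteq S\setminus a_i$. Averaging gives $\phi_i(S)\ge c_i$, and since $B/f(S)\ge1$ we get $p_i\ge c_i$. ∎

**The lower bound.** The same units give an instance showing that three is optimal.

**Lemma 1.** *For every $\epsilon\in(0,1)$ there is an additive instance on which every feasible set $S$ satisfies $(3-\epsilon)f(S)<f(S^*)$.*

*Proof.* Let $B=2$ and $\delta=\epsilon/3$. Take three agents with values $1+\delta,\ 1,\ 1-\delta$ and costs $0,\ 1,\ 1$, respectively. Together they are affordable, so $f(S^*)=3$.

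Since $f$ is additive, the budget is split in proportion to the values. In any set of two or more agents, the least valuable one has cost 1 and holds less than half of the value, so she is paid less than 1. A feasible set thus has at most one agent and value at most $1+\delta$. Finally, $(3-\epsilon)(1+\delta)=3(1-\delta^2)<3$. ∎

Theorem 2 and Lemma 1 prove Theorem 1.

### 3.2 Computation

Theorem 1 places no limit on computation, and TRIM solves optimization problems exactly. We now show that this can be avoided. A *value query* returns $f(T)$ for a given set $T$. We count the queries needed to select the agents. Their payments still require Shapley values, which can be approximated by sampling as discussed in [2].

The last paragraph of the proof of Theorem 2 establishes the following.

> (∗) If $B=2$ and (1) holds for every $a_i\in D$, then every $S\subseteq D$ with $0<f(S)\le2$ is feasible.

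**Pruning.** To *prune* a set $D$, go through its agents once and delete each agent who violates (1) with respect to the current set. This takes $O(n)$ queries and does not decrease $f(D)-c(D)$. By submodularity, later deletions cannot lower the marginal contribution of an agent who was kept. Hence (1) holds for every agent of the pruned set.

**Theorem 3.** *Given any $X\subseteq N$ with $c(X)\le B$, a feasible $S\subseteq X$ with $f(S)\ge f(X)/3$ can be found with $O(n)$ value queries.*

*Proof.* If $f(X)=0$, return $\emptyset$. Otherwise choose units with $f(X)=3$ and $B=2$. If some agent of $X$ has value at least 1, return her alone.

If there is no such agent, prune $X$ to obtain $D$. Then $f(D)\ge f(X)-c(X)\ge1$. List $D$ in any order, and return the shortest prefix $S$ with $f(S)\ge1$. Its last agent adds less than 1, so $f(S)<2$, and $S$ is feasible by (∗). ∎

**Dispensing with the input set.** Applying Theorem 3 to an approximately optimal $X$ multiplies the two approximation ratios. For monotone utilities this loss is unnecessary.

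**Theorem 4.** *If $f$ is monotone and $\epsilon\in(0,1]$, a feasible set of value at least $f(S^*)/(3+\epsilon)$ can be found deterministically with a number of value queries polynomial in $n$ and $1/\epsilon$.*

*Proof.* Let $\eta=\epsilon/5$ and $m=\max_i f(a_i)$, so that $0<m\le f(S^*)\le nm$. We make one run for each target $t=m(1+\eta)^k\le nm$, where $k=0,1,\dots$

In a run, choose units with $t=1$ and $B=2$, so that each agent has value at most 1. Start from $D=\emptyset$. While $f(D)<1$, add an agent $a_j\notin D$ with $f_D(a_j)\ge c_j+\eta/n$, and then prune $D$. If there is no such agent, abandon the run.

The quantity $f(D)-c(D)$ starts at 0, grows by at least $\eta/n$ per round, and is below 1 whenever a round begins. So a run has at most $\lceil n/\eta\rceil$ rounds, each using $O(n)$ queries.

If the run is completed, then $1\le f(D)<2$. Indeed, its last round began below 1, the new agent added at most 1, and pruning cannot raise a monotone $f$. Hence $D$ is feasible by (∗). If the run is abandoned, monotonicity and submodularity give
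$$f(S^*)\ \le\ f(D)+\sum_{a_j\in S^*\setminus D}f_D(a_j)\ <\ 1+c(S^*)+\eta\ \le\ 3+\eta .$$

Return the best of the completed runs and the most valuable single agent. In the original units, if $f(S^*)\le(3+\eta)m$, the single agent suffices. Otherwise let $t$ be the largest target with $(3+\eta)t\le f(S^*)$. Its run is completed and yields value at least $t$, while $f(S^*)<(3+\eta)(1+\eta)t\le(3+\epsilon)t$. ∎

## 4 Large markets

For $\theta>0$, a market is *$\theta$-large* if $B\ge(1+1/\theta)\max_i c_i$. The improved guarantee of [2] for such markets follows by running TRIM in different units.

**Theorem 5** (Balkanski and Singer). *In a $\theta$-large market there is a fair $(2+\theta)$-approximation.*

*Proof.* Choose units with $f(S^*)=2+\theta$ and $B=1+\theta$, so that $c_i\le\theta$ for all $i$. Define $D$ and $S$ as in TRIM, noting that again $f(D)\ge f(S^*)-B=1$.

For $a_i\in S$, let $\mu=f_{S\setminus a_i}(a_i)$. Submodularity and (1) give $\phi_i(S)\ge\mu\ge c_i$, and minimality gives $f(S)<1+\mu$. Therefore
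$$p_i\ \ge\ (1+\theta)\frac{\mu}{1+\mu}\ \ge\ (1+\theta)\frac{c_i}{1+c_i}\ \ge\ c_i. \qquad ∎$$

## 5 Beyond Shapley Payments

Balkanski and Singer extend their guarantees to value functions $\varphi$ that divide $f(S)$ among the agents of $S$ and satisfy $\varphi_i(S)\ge f_{S\setminus a_i}(a_i)$. They show that the nucleolus [7] is one of these.

Our upper bounds cover the same class, with payments $B\varphi_i(S)/f(S)$. A lone agent still receives $B$, and whenever $a_i\in S\subseteq D$ and (1) holds,
$$\varphi_i(S)\ \ge\ f_{S\setminus a_i}(a_i)\ \ge\ f_{D\setminus a_i}(a_i)\ \ge\ c_i .$$
Theorems 2–5 use nothing else about the Shapley value. Since our mechanisms never consult $\varphi$ when selecting agents, the set they return is feasible under all of these rules simultaneously.

## 6 Discussion and Open Questions

The proof explains the constant. A minimal set of value at least 1 is either a single agent or has value below $1+1$, so a budget of 2 is enough. Charging this budget against the optimum must leave value 1, so the optimum may be as large as $2+1$.

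Of the two uses of submodularity in Theorem 2, the first requires only subadditivity. The second passes the bound on marginal contributions from $D$ to its subsets, and this can fail for subadditive functions. We do not resolve the question, raised in [2], of the price of fairness for that class. We also leave open whether Theorem 4 holds for non-monotone utilities.
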